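\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newcommand\R{{\mathbb R}}
\newcommand\Z{{\mathbb Z}}
\renewcommand\P{{\mathbf P}}
\newcommand\E{{\mathbf E}}
\newcommand\CN{{\mathcal N}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Dictionary learning and $l_1$ concentration: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be a sparse random $n\times p$ matrix. Luh and Vu proved that if $p\ge Cn\log^4 n$, then with high probability $\|X^Tv\|_1$ is close to its mean for all $v$ at once. Their goal was to recover an invertible matrix $A$, together with $X$, from the product $AX$. Adamczak, and independently B{\l}asiok and Nelson, later reached the optimal bound $p\ge Cn\log n$, using the contraction principle and generic chaining, respectively.

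We prove the concentration theorem from first principles, with the optimal bound. The idea is to move an integer vector to the origin by shrinking all of its non-zero coordinates by one at each step. A single exponential moment estimate and a single union bound control every step. We also give a short, complete derivation of the recovery theorem.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe $Y=AX$, where $A$ is an unknown invertible $n\times n$ matrix and $X$ is an unknown sparse $n\times p$ matrix. We ask:

\medskip
\centerline{\it How large must $p$ be for $A$ and $X$ to be efficiently recoverable from $Y$?}
\medskip

\noindent In dictionary learning, $A$ is the dictionary and the columns of $Y$ are the samples. Recovery is always meant up to permuting and rescaling the rows of $X$, with the inverse operations applied to the columns of $A$.

We work in the Bernoulli-subgaussian model. The entries of $X$ are independent copies of $x=\chi\xi$, where $\chi$ is an indicator variable with mean $\theta$, and $\xi$ is independent of $\chi$ and satisfies
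\begin{equation}\label{model}
\E\xi=0,\qquad \E\xi^2\le1,\qquad \E|\xi|\ge 1/10,\qquad \P(|\xi|\ge t)\le 2e^{-t^2/2}\quad(t>0).
\end{equation}
The variable $\xi$ need not be symmetric or bounded, and it may have an atom at zero.

Spielman, Wang and Wright \cite{SWW} introduced the algorithm ER-SpUD. For symmetric $\xi$ and $2/n\le\theta\le C'/\sqrt n$, they showed that it succeeds with $p\ge Cn^2\log^2n$ samples, and they conjectured that $Cn\log n$ samples are enough. One cannot do better when $\theta$ has order $1/n$, since $X$ must not have a zero row.

Their analysis leads to a concentration problem. Fix $0<c\le 1$. For $v\in\R^n$, put
$$\mu_v:=\E\|X^Tv\|_1,\qquad D(v):=\|X^Tv\|_1-\mu_v,$$
and write $Bad(v)$ for the event $|D(v)|\ge c\mu_v$. The main theorem of Luh and Vu \cite[Theorem 1.3]{LV} says that $\P(\bigcup_{v\ne0}Bad(v))=o(1)$ when $p\ge Cn\log^4n$, under the standing assumption $\theta\ge1/n$. Their proof combines a hierarchy of nets with a multiscale refinement of Bernstein's inequality.

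Two later proofs reach $p\ge Cn\log n$. B{\l}asiok and Nelson \cite{BN} use generic chaining. Adamczak's proof \cite{Ada}, the simplest we know of, uses symmetrization, Talagrand's contraction principle \cite[Theorem 4.12]{LT}, and the moment form of Bernstein's inequality. We reach the same bound using only the union bound and the inequalities of Markov, Jensen and H\"older.

\begin{theorem}\label{main}
For every $0<c\le1$ there are $\kappa>0$ and $n_0$ such that, for all $n\ge n_0$, $1/n\le\theta\le1$ and $p\ge1$,
$$\P\Big(\bigcup_{v\ne0}Bad(v)\Big)\le 8n^3e^{-\kappa p/n}.$$
In particular, this probability is at most $8/n$ when $p\ge 4\kappa^{-1}n\log n$.
\end{theorem}

From this we derive the recovery statement \cite[Theorem 1.4]{LV}, again with $\log n$ in place of $\log^4n$.

\begin{theorem}\label{recovery}
There are a constant $C$ and a polynomial time algorithm with the following property. If $A$ is invertible, $2/n\le\theta\le1/(10\sqrt n)$ and $p\ge Cn\log n$, then the algorithm recovers $A$ and $X$ from $Y=AX$ with probability $1-o(1)$.
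\end{theorem}

The algorithm is the variant of ER-SpUD from \cite{Ada,BN}, which tries all pairs of columns of $Y$. The version in \cite{LV} tries only $p/2$ pairs, and it is shown in \cite{BN} that this version can require $n^{1.99}$ samples. The order $n\log n$ in both theorems is due to \cite{Ada,BN}. Our contribution is the simpler argument.

Section \ref{ideas} explains the idea and states two lemmas. Section \ref{details} contains the whole proof of Theorem \ref{main}, followed by a comparison with earlier methods. Theorem \ref{recovery} is proved in Section \ref{algorithm}.

\smallskip
{\it Notation.} The columns of $X$ are $X_1,\dots,X_p$, so $\|X^Tv\|_1=\sum_i|X_i\cdot v|$. We write $\|v\|_0$ for the number of non-zero coordinates of $v$, and $v_J$ for the vector that agrees with $v$ on $J\subset[n]$ and vanishes elsewhere. The standard basis of $\R^n$ is $e_1,\dots,e_n$.

\section{The main idea and two lemmas}\label{ideas}

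\subsection{Where the usual net argument loses}
A net of the unit $l_1$ sphere has exponentially many points. However, for Rademacher $\xi$ the variable $\|X^Te_1\|_1$ is binomial with mean $p\theta$. When $\theta$ has order $1/n$, the best bound on $\P(Bad(v))$ that holds for all $v$ is therefore $e^{-\Theta(p/n)}$. Multiplying it by the size of the net gives nothing until $p$ has order $n^2$.

\subsection{Shrinking by one}
For $u\in\Z^n$, define
$$u':=u-\sgn u,$$
where the sign is taken in each coordinate and $\sgn0=0$. Repeating this step takes any integer vector to the origin, for example
$$(3,-1,2)\to(2,0,1)\to(1,0,0)\to(0,0,0).$$
The proof rests on the identity
\begin{equation}\label{identity}
\|u\|_1=\|u'\|_1+\|u\|_0 .
\end{equation}
To get $|D(u)|\le\delta\|u\|_1$, we may thus let a step from a vector with $k$ non-zero coordinates change $D$ by as much as $\delta k$. The step $u-u'$ has Euclidean length only $\sqrt k$, so a larger change has probability exponentially small in $k$. This pays for the number of such vectors in a box of polynomial size, which is $n^{O(k)}$.

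Here are the precise statements. Assume that $1/n\le\theta\le1$, and set
$$\epsilon:=10^{-5}c,\qquad \delta:=\epsilon p\sqrt{\theta/n},\qquad \kappa:=\epsilon^2/144 .$$

\begin{lemma}\label{step}
If $u\in\Z^n$ and $\|u\|_0=k$, then
$\P(|D(u)-D(u')|>\delta k)\le2e^{-\kappa kp/n}$.
\end{lemma}

The second lemma turns an error of order $\delta\|v\|_1$ into a relative error. It is known (see \cite[Lemma 16]{SWW} and \cite[Lemma 2.3]{Ada}), and we include a proof by standard arguments.

\begin{lemma}\label{mean}
For every $v\in\R^n$, we have $\mu_v\ge10^{-4}p\sqrt{\theta/n}\,\|v\|_1$.
\end{lemma}

\section{Proof of Theorem \ref{main}}\label{details}

Integrating the tail bound in \eqref{model} gives $\E(e^{|\xi|}-1)\le2\sqrt{2\pi e}<9$ and $\E\xi^4\le16$.

\subsection{Bounding one step}
\begin{proof}[Proof of Lemma \ref{step}]
Let $Z:=|X_1\cdot u|-|X_1\cdot u'|$ and $W:=X_1\cdot\sgn u$. Then $|Z|\le|W|$, and $D(u)-D(u')$ is a sum of $p$ independent copies of $Z-\E Z$.

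Take $\lambda=\pm\epsilon/(72\sqrt{\theta n})$, so that $|\lambda|\le1$ and $9\theta k\lambda^2\le1$. Since $\E\xi=0$, the exponential series gives $\E e^{\pm\lambda x}\le1+\theta\lambda^2\,\E(e^{|\xi|}-1)\le1+9\theta\lambda^2$. As $W$ is a signed sum of $k$ independent copies of $x$,
$$\E\cosh\lambda Z\le\E\cosh\lambda W\le e^{9\theta k\lambda^2}\le1+18\theta k\lambda^2 .$$
For all real $y$ we have $e^y=2\cosh y-e^{-y}\le2\cosh y-1+y$. Hence
$$\E e^{\lambda Z}\le1+\lambda\E Z+36\theta k\lambda^2\le\exp(\lambda\E Z+36\theta k\lambda^2).$$
By Markov's inequality, applied once for each sign of $\lambda$,
\[\P(|D(u)-D(u')|>\delta k)\le2\exp(36p\theta k\lambda^2-|\lambda|\delta k)=2e^{-\kappa kp/n}.\qedhere\]
\end{proof}

\subsection{Bounding the mean}
\begin{proof}[Proof of Lemma \ref{mean}]
The map $v\mapsto\mu_v$ is a seminorm, and it is invariant under permutations of the coordinates. The entries of $X$ are independent and centered, so Jensen's inequality gives
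\begin{equation}\label{jensen}
\mu_{v_J}\le\mu_v\qquad\text{for all }J\subset[n].
\end{equation}
Replacing $v$ by $-v$ if needed, assume that its positive part $w$ has $\|w\|_1\ge\|v\|_1/2$. The $n$ cyclic shifts of $w$ add up to $\|w\|_1{\bf 1}$, where ${\bf 1}=(1,\dots,1)$. With $S:=X_1\cdot{\bf 1}$, it follows that
$$\mu_v\ge\mu_w\ge\frac{\|v\|_1}{2n}\,\mu_{\bf 1}=\frac{p\|v\|_1}{2n}\,\E|S| .$$
Now $\E S^2\ge\theta n/100$ and $\E S^4\le16\theta n+3(\theta n)^2\le25(\theta n)^2$. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{\theta n}/5000$, as required.
\end{proof}

\subsection{Adding up the steps}\label{sum}
\begin{proof}[Proof of Theorem \ref{main}]
Let $n\ge9/\epsilon^2$ and $\CN:=\{u\in\Z^n:\|u\|_\infty\le n^2\}$. At most $(2n^3)^k$ points of $\CN$ have exactly $k$ non-zero coordinates. Put $r:=2n^3e^{-\kappa p/n}$. We may assume $r\le1/2$, as the theorem is trivial otherwise. By Lemma \ref{step}, outside an event of probability at most $2\sum_{k\ge1}r^k\le4r$,
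$$|D(u)-D(u')|\le\delta\|u\|_0\qquad\text{for all }u\in\CN .$$
Suppose that this holds. The set $\CN$ is closed under $u\mapsto u'$, and $D(0)=0$. So \eqref{identity} and induction on $\|u\|_1$ give
\begin{equation}\label{grid}
|D(u)|\le\delta\|u\|_1\qquad\text{for all }u\in\CN .
\end{equation}

Now let $v\ne0$. By homogeneity we may take $\|v\|_1=n^2$. Round its coordinates toward zero to get $u\in\CN$ with $\|u\|_1\le n^2$ and $\|v-u\|_\infty\le1$. We have $\mu_{e_j}\le p\theta\le\delta\sqrt n/\epsilon\le\delta n/3$, and $\|X^Te_j\|_1\le\mu_{e_j}+\delta$ by \eqref{grid}. The triangle inequality gives
$$|D(v)-D(u)|\le\sum_{j=1}^n\big(\|X^Te_j\|_1+\mu_{e_j}\big)\le n(2\delta n/3+\delta)\le\delta n^2 .$$
Together with \eqref{grid}, this yields $|D(v)|\le2\delta\|v\|_1$, which is less than $c\mu_v$ by Lemma \ref{mean}.
\end{proof}

\subsection{Concluding remarks}
Adamczak's proof and ours both need a Bernstein-type estimate and the lower bound on the mean. The difference lies in the passage to all $v$. He symmetrizes the process and then removes the absolute values with the contraction principle, a comparison theorem for suprema of Rademacher processes. Here that passage is the counting and rounding in Section \ref{sum}, and no result about suprema is needed. On the other hand, his deviation bound \cite[Proposition 2.1]{Ada} allows dependence within a column of $X$, which ours does not.

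Adding up increments along a path is the basic idea of chaining, and it is already used in \cite{LV}. The closest relative of our path is in the work of van Handel \cite[Section 3.2]{vH}. He bounds the chaining functional of an $l_1$ ball through the minimizers of an interpolation functional. These minimizers are soft thresholdings of the given vector, and he counts them by their supports. The map $u\mapsto u'$ is soft thresholding at level one. Because we take unit steps in the lattice, there are no scales or intermediate nets to choose, and the allowed errors add up exactly by \eqref{identity}. Union bounds graded by size are also familiar, for instance from Karger's work on sampling cuts \cite{Kar}.

\section{The algorithm and Theorem \ref{recovery}}\label{algorithm}

The all-pairs version of ER-SpUD \cite{SWW,Ada,BN} runs as follows.

\begin{enumerate}
\item For each non-zero sum $y$ of two distinct columns of $Y$, find a vector $a$ that minimizes $\|Y^Ta\|_1$ subject to $y\cdot a=1$. Record $Y^Ta$.
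\item Scan the recorded vectors in increasing order of support size. Keep each one that is linearly independent of those already kept.
\item Output the matrix $\hat X$ whose rows are the kept vectors, and $\hat A:=Y\hat X^T(\hat X\hat X^T)^{-1}$.
\end{enumerate}

This requires at most $\binom p2$ linear programs and some linear algebra. With $z=A^Ta$ and $b=A^{-1}y$, the program in the first step becomes
\begin{equation}\label{LP}
\text{minimize }\|X^Tz\|_1\quad\text{subject to }b\cdot z=1 .
\end{equation}
Here $b$ is a sum of two columns of $X$, and the recorded vector is $X^Tz$.

We follow the plan of \cite{SWW}. The rows of $X$ are the sparsest vectors in their span, suitable vectors $b$ make \eqref{LP} return a row, and such a $b$ is available for every row. In \cite{SWW,Ada,BN} the middle step has two stages: the minimizer is first confined to the support of $b$, and then the restricted program is analyzed. Lemma \ref{minimizer} replaces both stages by one comparison, which holds for all suitable $b$ at once.

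Throughout this section the hypotheses of Theorem \ref{recovery} hold, and $C$ and $n$ are large. Put $\rho:=\P(x\ne0)$. By Cauchy--Schwarz, $\P(\xi\ne0)\ge1/100$, so $1/(50n)\le\rho\le\theta$. We use Chernoff's bound in the following form. If $B$ is binomial with mean $\nu$ and $0<\eta<1$, then $\P(B\ge(1+\eta)\nu)$ and $\P(B\le(1-\eta)\nu)$ are each at most $e^{-\eta^2\nu/3}$.

\subsection{The sparsest vectors}

\begin{lemma}\label{sparse}
With probability $1-o(1)$, every row of $X$ has at most $1.2\rho p$ non-zero entries, while $\|X^Tz\|_0>1.2\rho p$ whenever $\|z\|_0\ge2$.
\end{lemma}

\begin{proof}
By Chernoff's bound, the first claim fails with probability at most $ne^{-\rho p/75}=o(1)$.

Fix $z$ with $\|z\|_0=s\ge2$, and let $m:=\min\{s,\lfloor1/(10\rho)\rfloor\}$. Then $m\ge2$ and $s/(50n)\le m\rho\le1/10$. Choose $m$ positions in the support of $z$, and condition on the entries of $X_1$ in all other positions. If those entries contribute zero to $X_1\cdot z$, then $X_1\cdot z\ne0$ whenever exactly one chosen entry is non-zero. Otherwise $X_1\cdot z\ne0$ whenever all chosen entries vanish. Hence
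$$\P(X_1\cdot z\ne0)\ge\min\{m\rho(1-\rho)^{m-1},(1-\rho)^m\}\ge0.9m\rho .$$
In any fixed set of at least $0.9p$ columns, the number with $X_i\cdot z\ne0$ is therefore binomial with mean at least $0.81m\rho p\ge1.62\rho p$. By Chernoff's bound with $\eta=1/4$, this number is at most $1.2\rho p$ with probability at most $e^{-sp/(3000n)}$.

Let $J\subset[n]$ have size $s\ge2$, let $L\subset[p]$ have size less than $s$, and let $H$ be the span of the vectors $(X_i)_J$ with $i\in L$. Call $(J,L)$ {\it bad} if $H$ is orthogonal to some vector with support exactly $J$, and $(X_i)_J\notin H$ for at most $1.2\rho p$ indices $i$. Condition on the columns in $L$, and fix such an orthogonal vector $z$ if there is one. Since $X_i\cdot z\ne0$ forces $(X_i)_J\notin H$, the previous paragraph applied to the columns outside $L$ shows that $(J,L)$ is bad with probability at most $e^{-sp/(3000n)}$. So the probability that some pair is bad is at most
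$$\sum_{s\ge2}\big(np\,e^{-p/(3000n)}\big)^s=o(1).$$
Finally, any $z$ that violates the second claim produces a bad pair. Take $J$ to be its support, and let $L$ index a maximal independent family among the vectors $(X_i)_J$ orthogonal to $z$.
\end{proof}

\subsection{Solving the linear program}
Call $b\in\R^n$ {\it $j$-peaked} if $b_j\ne0$, every other coordinate has absolute value at most $|b_j|/2$, and at most $1/(10\theta)$ of the other coordinates are non-zero.

\begin{lemma}\label{minimizer}
With probability $1-o(1)$, for every $j$ and every $j$-peaked $b$, the unique solution of \eqref{LP} is $e_j/b_j$.
\end{lemma}

\begin{proof}
Let $I_j\subset[p]$ be the set of positions where row $j$ vanishes. By Lemma \ref{sparse}, with probability $1-o(1)$ we have $|I_j|\ge0.99p$ for all $j$. Conditionally on row $j$, the other rows restricted to $I_j$ form an $(n-1)\times|I_j|$ matrix from our model, and $\theta\ge1/(n-1)$. Apply Theorem \ref{main} with $c=0.01$ to $X$ and to each of these $n$ matrices for which $|I_j|\ge0.99p$. Each application fails with probability $o(1/n)$. Thus, with probability $1-o(1)$,
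\begin{equation}\label{two}
\|X^Tv\|_1\le1.01\mu_v\qquad\text{and}\qquad\sum_{i\in I_j}|X_i\cdot w|\ge0.98\mu_w
\end{equation}
for all $v$, all $j$, and all $w$ with $w_j=0$.

Let $b$ be $j$-peaked, and rescale it so that $b_j=1$. Every feasible point has the form $z=(1-b\cdot w)e_j+w$ with $w_j=0$. For $i\in I_j$ we have $X_i\cdot z=X_i\cdot w$. Using the triangle inequality on the other columns, and then \eqref{two}, we get
\begin{align*}
\|X^Tz\|_1-\|X^Te_j\|_1&\ge2\sum_{i\in I_j}|X_i\cdot w|-\|X^Tw\|_1-|b\cdot w|\,\|X^Te_j\|_1\\
&\ge0.95\mu_w-1.01|b\cdot w|\,\mu_{e_j}.
\end{align*}
Let $J$ be the support of $b$ with $j$ removed. In the expectation $\E|X_1\cdot w_J|$, keep only the outcomes where exactly one entry of $X_1$ in $J$ is non-zero. Together with \eqref{jensen}, this gives
$$\mu_w\ge\mu_{w_J}\ge(1-\theta)^{|J|}\|w_J\|_1\,\mu_{e_j}\ge0.9\|w_J\|_1\,\mu_{e_j}\ge1.8|b\cdot w|\,\mu_{e_j}.$$
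Hence $\|X^Tz\|_1-\|X^Te_j\|_1\ge0.3\mu_w$, which is positive for $w\ne0$ by Lemma \ref{mean}.
\end{proof}

\subsection{Finding good pairs of columns}
The next proof is a condensed form of the quantile argument in \cite[Section 2.1, Step 4]{Ada}.

\begin{lemma}\label{pairs}
With probability $1-o(1)$, for every $j$ some sum of two distinct columns of $X$ is $j$-peaked.
\end{lemma}

\begin{proof}
Since $\rho>1/(100n)$, there is $t>0$ with $\P(|x|>t)\le1/(100n)\le\P(|x|\ge t)$. Replacing $X$ by $-X$ if needed, assume that $\P(x\ge t)\ge1/(200n)$.

Fix $j$ and a set $T\subset[n]\setminus\{j\}$ with $|T|\le1/(20\theta)$. Call a column {\it $T$-good} if its $j$th entry is at least $t$ and its other entries satisfy three conditions: they have absolute value at most $t$, they vanish on $T$, and at most $1/(20\theta)$ of them are non-zero. By the union bound and Markov's inequality, these conditions fail with probabilities at most $1/100$, $1/20$ and $20\theta^2n\le1/5$, respectively. They are independent of the $j$th entry, so a column is $T$-good with probability at least $1/(400n)$.

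Look for an $\emptyset$-good column among the first $\lfloor p/2\rfloor$ columns. Let $T$ be the support of the first one found, with $j$ removed. Then look for a $T$-good column among the remaining columns, which are independent of $T$. Both exist except with probability $2\exp(-\lfloor p/2\rfloor/(400n))=o(1/n)$. Their supports meet only at $j$. Their sum thus has $j$th coordinate at least $2t$, and at most $1/(10\theta)$ other non-zero coordinates, all in $[-t,t]$. A union bound over $j$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{recovery}}
With probability $1-o(1)$, the conclusions of the three lemmas hold, and $X$ has rank $n$ by Theorem \ref{main}. By Lemmas \ref{minimizer} and \ref{pairs}, the algorithm records a non-zero multiple of every row of $X$. Every recorded vector has the form $X^Tz$ with $z\ne0$, so by Lemma \ref{sparse} the multiples of rows are scanned before all others. The algorithm therefore keeps exactly one multiple of each row, and nothing else. Thus $\hat X=PX$, where $P$ is a permutation matrix times an invertible diagonal matrix. Since $Y=AP^{-1}\hat X$, we also get $\hat A=AP^{-1}$. \qed

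\begin{thebibliography}{9}

\bibitem{Ada}
R.~Adamczak.
\newblock A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries.
\newblock {\em Journal of Machine Learning Research}, 17:1--18, 2016. Numbering as in arXiv:1601.02049.

\bibitem{BN}
J.~B{\l}asiok and J.~Nelson.
\newblock An improved analysis of the ER-SpUD dictionary learning algorithm.
\newblock In {\em Proceedings of ICALP}, 2016. arXiv:1602.05719.

\bibitem{vH}
R.~van Handel.
\newblock Chaining, interpolation, and convexity.
\newblock {\em Journal of the European Mathematical Society}, 20:2413--2435, 2018. arXiv:1508.05906.

\bibitem{Kar}
D.~R. Karger.
\newblock Random sampling in cut, flow, and network design problems.
\newblock {\em Mathematics of Operations Research}, 24:383--413, 1999.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\newblock {\em Probability in Banach Spaces}.
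\newblock Springer, 1991.

\bibitem{LV}
K.~Luh and V.~Vu.
\newblock Dictionary learning with few samples and matrix concentration.
\newblock arXiv:1503.08854, 2015.

\bibitem{SWW}
D.~A. Spielman, H.~Wang, and J.~Wright.
\newblock Exact recovery of sparsely-used dictionaries.
\newblock In {\em Proceedings of COLT}, 2012. Full version: arXiv:1206.5882. Lemma numbering as cited in \cite{Ada}.

\end{thebibliography}

\end{document}
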